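# Logarithmic growth of higher input derivatives is attainable and unavoidable at critical initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

At a critical variance fixed point, the $k$th input derivative of a wide random network of depth $L$ has variance of order $L^{k-1}$. We determine how far this can be lowered in a fully connected Gaussian network with one fixed smooth activation, when criticality means only that the mean squared Jacobian stays bounded above and below. The optimal rate is $(\log L)^{k-1}$. At infinite width, every nonaffine activation with bounded derivatives gives at least this growth, under every bounded critical schedule of layer variances. The activation $\operatorname{arsinh}(e^z)$ with He-scaled weights attains the rate at all orders at once, with explicit constants and uniformly over widths $n\ge L$. For $\tanh$, the best schedule gives $L^{(k-1)/2}$. For GELU and SiLU, no bounded critical schedule improves on $L^{k-1}$.

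## 1. Introduction

A physics-informed loss differentiates the network with respect to its input, often more than once [1]. Singh and Singh [2] showed that edge-of-chaos initialization does not control these derivatives. The first has a depth-independent variance, but the variances of the second and third grow like $L$ and $L^2$. They concluded that the growth cannot be tuned away, and turned to residual connections.

Their analysis takes place at a fixed point of the preactivation variance. The purpose of criticality, however, is a Jacobian that neither vanishes nor explodes, and this does not require a fixed point. We keep the stable Jacobian, the plain architecture and the independent Gaussian layers, and ask how slowly the higher derivatives can then grow.

The growth can be made exponentially slower. Consider the convex, softplus-like activation

$$\psi(z)=\operatorname{arsinh}(e^z)=\log\left(e^z+\sqrt{1+e^{2z}}\right),$$

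with weight variance $2/\text{fan-in}$ and any constant positive bias variance. The first-derivative variance is exactly $2$ at every width and depth. The $k$th has order $(\log L)^{k-1}$ at every width $n\ge L$ (Theorem 2). At the input $x=0$, for example, the second-derivative variance is asymptotic to $3\log_2L$.

No smooth nonaffine activation with bounded derivatives has a slower rate. This remains true if the weight and bias variances are chosen layer by layer from a bounded range, with the input and the final depth known in advance (Theorem 1). The same theorem bounds what tuning can do for standard activations, and Proposition 2 shows that its bound is sharp for $\tanh$.

The logarithm comes from a harmonic series. A layer adds second-derivative variance in proportion to the fraction of its neurons that lie where the activation bends. When the preactivations have a large standard deviation $s$, that fraction is at least of order $1/s$. A stable Jacobian allows $s$ to grow linearly with depth and no faster, and $\psi$ realizes linear growth.

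All results concern initialization. We report no simulations and make no claim about trained accuracy.

## 2. Related work

**Derivative growth at a fixed point.** The mean-field framework is due to Poole et al. [3] and Schoenholz et al. [4]. Hayou et al. [5] identified the mean squared curvature of the activation as the quantity that sets the critical depth scale. Di Lillo et al. [6] proved the law $L^{k-1}$ at every order, for inputs on a sphere and unit variance in each layer. Singh and Singh [2] treat scalar inputs through order three, including the approach to the fixed point. At finite width, Hanin [7] expands cumulants of derivatives in $1/n$. Dick et al. [8] bound mixed derivatives of $\tanh$ networks by powers of $L$ when $n$ is at least of order $L^3$.

**Reducing the nonlinearity of each layer.** The activation can be moved toward a linear function as the target depth increases [9, 10], or given a linear region that is large relative to the bias scale [11]. Here the activation is held fixed as $L\to\infty$. One can also use $\tanh$ with unit weight variance and no biases, so that the preactivations shrink to zero [12]. The Jacobian then decays algebraically [13]. That setting is often called critical, but it does not meet the two-sided condition used below. Lesser and Chowdhury [14] cancel the leading drift at this fixed point by mixing two activations across neurons.

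**Criticality with growing variance.** Doshi et al. [15] formulate criticality through Jacobians between layers. For ReLU, a symmetry argument gives unit Jacobian gain at every variance [16], and biases then make the variance diverge linearly [12]. Our example applies that symmetry argument to a smooth function. The damping of a nonlinearity by growing preactivations also appears in the analysis of residual networks by Yang and Schoenholz [17].

**Gaussian inequalities.** Lu et al. [18] use the Gaussian Poincaré inequality to compare forward and backward gains. Lemma 1(a) is a half-line version with a remainder. Under the correspondence between compositional kernels and branching processes [19], Lemma 1(b) is the classical second-moment bound on survival probability in a varying environment [20].

We are not aware of an earlier logarithmic growth law for a critical plain network, or of a lower bound covering all bounded variance schedules.

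## 3. Setup

The network has width $n$, a scalar input $x$, and preactivations

$$h^1=W^1x+b^1,\qquad h^{\ell+1}=W^{\ell+1}\phi(h^\ell)+b^{\ell+1}.$$

All parameters are independent centered Gaussians. The entries of $W^1$ and $b^1$ have variances $\sigma_{w,0}^2>0$ and $\sigma_{b,0}^2>0$. For $\ell\ge1$, those of $W^{\ell+1}$ and $b^{\ell+1}$ have variances $\sigma_{w,\ell}^2/n>0$ and $\sigma_{b,\ell}^2\ge0$. We call this sequence of variances the *schedule*. The input is fixed, and $Z$ denotes a standard Gaussian.

### 3.1 Jets and their covariance

Write $h_{(j)}=\partial_x^jh$ and $g_{(j)}=\partial_x^j[\phi(h)]$, omitting layer and neuron indices when they are clear. With the formal series $y(t)=\sum_{i\ge1}h_{(i)}t^i/i!$, Faà di Bruno's formula reads

$$g_{(j)}=\sum_{m=1}^j\frac{\phi^{(m)}(h_{(0)})}{m!}\,\partial_t^j\big[y(t)^m\big]_{t=0},\qquad j\ge1.\tag{1}$$

Conditionally on the earlier layers, the jets $(h_{(0)},h_{(1)},\dots)$ of the neurons in layer $\ell$ are independent centered Gaussian vectors with a common covariance $G^\ell$. Let $\mathbb E_\ell$ denote this conditional expectation. Then

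$$G^{\ell+1}_{jk}=\frac{\sigma_{w,\ell}^2}{n}\sum_{i=1}^n g^\ell_{(j),i}\,g^\ell_{(k),i}+\sigma_{b,\ell}^2\mathbf 1_{j=k=0}=\Phi_\ell(G^\ell)_{jk}+M^\ell_{jk},\tag{2}$$

where $\Phi_\ell(G^\ell)=\mathbb E_\ell G^{\ell+1}$ and $\mathbb E_\ell M^\ell=0$.

Infinite width, written $n=\infty$, means (2) with $M^\ell=0$. For the activations considered below, each entry of $\Phi_\ell$ is continuous and has polynomial growth. The law of large numbers and induction on $\ell$ therefore show that, at fixed depth, each entry of $G^\ell$ converges in every $L^p$ to its infinite-width value.

The derivative variances are $v_k^{\ell,n}=\mathbb E\,G^\ell_{kk}$, and we put $v_k^\ell=v_k^{\ell,\infty}$. A Gaussian linear readout is one neuron of a further layer, so the results apply to the network output as well.

### 3.2 Mean-field quantities

Put $q_\ell=G^\ell_{00}$ and $s_\ell=\sqrt{q_\ell}$. At infinite width, define

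$$\chi_{m,\ell}=\sigma_{w,\ell}^2\,\mathbb E\big[\phi^{(m)}(s_\ell Z)^2\big],\qquad \Pi_L=\prod_{\ell=1}^{L-1}\chi_{1,\ell},\qquad A_L=\sum_{\ell=1}^{L-1}\chi_{2,\ell}.$$

The $\chi_{m,\ell}$ are the susceptibilities of [2], evaluated at the current variance. The product $\Pi_L$ is the mean-field mean squared singular value of $\partial h^L/\partial h^1$ [4, 15].

### 3.3 Assumptions

**(A1)** The activation is smooth and not affine, and each derivative $\phi^{(m)}$, $m\ge1$, is bounded.

**(A2)** The schedule is bounded: $\sigma_{w,\ell},\sigma_{b,\ell}\le B$.

**(A3)** The network is critical at $x$ through depth $L$: $\kappa^{-1}\le\Pi_\ell\le\kappa$ for all $\ell\le L$.

In the setting of [2], $\chi_{1,\ell}\to1$ geometrically, so A3 holds with one $\kappa$ at all depths. We do not assume that $q_\ell$ converges or is bounded.

## 4. Theory

### 4.1 Two tools

Sections 4.1 and 4.2 concern infinite width. The first tool limits how quickly the preactivation variance can rise or fall.

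**Lemma 1 (Change of scale).** Assume A1.

(a) For every $s>0$,
$$\mathbb E\big[(\phi(sZ)-\phi(0))^2\big]\le s^2\,\mathbb E\big[\phi'(sZ)^2\big]-\delta(s),$$
where $\delta(s)>0$. Moreover, there is $c_\phi>0$ with $\delta(s)\ge c_\phi s$ for $s\ge1$.

(b) For every $\ell$,
$$\frac1{q_{\ell+1}}\le\frac1{\chi_{1,\ell}\,q_\ell}+\frac{\chi_{2,\ell}}{\chi_{1,\ell}^2}.$$

*Proof.* Let $\hat f_m$ be the orthonormal Hermite coefficients of a function $f$. The Gaussian mean squares of $f,f',f''$ are $\sum\hat f_m^2$, $\sum m\hat f_m^2$ and $\sum m(m-1)\hat f_m^2$.

For odd $f$ this gives
$$\mathbb E[f'^2]-\mathbb E[f^2]=\sum_{m\ge3}(m-1)\hat f_m^2\ge\tfrac23\operatorname{Var}f'(Z).$$
Apply this to the two odd $C^1$ functions that equal $\phi(\pm sz)-\phi(0)$ for $z\ge0$, and average. We obtain (a) with
$$\delta(s)=\frac{s^2}3\sum_\pm\operatorname{Var}\phi'(\pm s|Z|).$$
Since $\phi$ is not affine, $\phi'$ is nonconstant on a compact interval $J$ contained in one half-line, so $\delta(s)>0$. For $s\ge1$, the corresponding variable $\pm s|Z|$ has density at least $c/s$ on $J$. Its term in the sum is then at least $(c/s)\min_u\int_J(\phi'-u)^2$, which proves the bound on $\delta$.

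For (b), Cauchy–Schwarz gives $(\sum m\hat f_m^2)^2\le\sum\hat f_m^2\sum m^2\hat f_m^2$. With $f(z)=\sigma_{w,\ell}\phi(s_\ell z)$, this yields
$$q_\ell^2\chi_{1,\ell}^2\le q_{\ell+1}\big(q_\ell\chi_{1,\ell}+q_\ell^2\chi_{2,\ell}\big).\qquad\square$$

Away from a fixed point, the recursion for $v_k$ has cross terms of either sign, and the cancellations in [2] are unavailable. The second tool avoids these terms by retaining only the part of each derivative that the lower orders do not predict. Define
$$\tau_k^\ell=\operatorname{Var}\big(h^\ell_{(k)}\mid h^\ell_{(0)},\dots,h^\ell_{(k-1)}\big)\le v_k^\ell .$$
In the first layer, $\tau_1^1=\sigma_{w,0}^2\sigma_{b,0}^2/q_1>0$.

**Lemma 2 (Conditional variances).** Under A1,
$$\tau_1^{\ell+1}\ge\chi_{1,\ell}\,\tau_1^\ell,\qquad \tau_k^{\ell+1}\ge\chi_{1,\ell}\,\tau_k^\ell+\chi_{2,\ell}\,\tau_1^\ell\,\tau_{k-1}^\ell\quad(k\ge2).$$

*Proof.* A Gaussian conditional variance is a least-squares error. By (2), and because the bias only adds to that error,
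$$\tau_k^{\ell+1}\ge\sigma_{w,\ell}^2\operatorname{dist}_{L^2}^2\big(g_{(k)},\operatorname{span}\{g_{(0)},\dots,g_{(k-1)}\}\big).\tag{3}$$

By Gram–Schmidt, there are independent standard Gaussians $\xi_i$ with $h_{(0)}=s_\ell\xi_0$ and $h_{(j)}=\sqrt{\tau_j}\,\xi_j+\sum_{i<j}c_{ji}\xi_i$. Give $\xi_i$ weight $i$. By (1), $g_{(j)}$ is a polynomial in $\xi_1,\xi_2,\dots$ whose monomials have weight at most $j$, with coefficients depending on $\xi_0$.

In $g_{(k)}$, the coefficient of $\xi_k$ is $\phi'(h_{(0)})\sqrt{\tau_k}$. For $k\ge2$, the coefficient of $\xi_1\xi_{k-1}$ is $m_k\phi''(h_{(0)})\sqrt{\tau_1\tau_{k-1}}$, where $m_2=1$ and $m_k=k$ for $k\ge3$.

Put
$$H=\xi_1\xi_{k-1}-\mathbb E[\xi_1\xi_{k-1}],\qquad Y_1=\phi'(h_{(0)})\xi_k,\qquad Y_2=\phi''(h_{(0)})H.$$
A monomial is orthogonal to $\xi_k$ unless it is divisible by $\xi_k$. It is orthogonal to $H$ unless it is divisible by $\xi_1\xi_{k-1}$. Both divisors have weight $k$. Hence $Y_1$ and $Y_2$ are orthogonal to every $g_{(j)}$ with $j<k$, and each pairs with just one monomial of $g_{(k)}$. They are also orthogonal to each other.

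By Bessel's inequality, the squared distance in (3) is at least
$$\mathbb E[\phi'^2]\,\tau_k+m_k^2\,\mathbb E[H^2]\,\mathbb E[\phi''^2]\,\tau_1\tau_{k-1},$$
and $m_k^2\,\mathbb E[H^2]\ge1$. For $k=1$, use $Y_1$ alone. $\square$

### 4.2 The lower bound

In this subsection, constants may depend on $\phi,x,k,B,\kappa$ and the first-layer variances. They do not depend on $L$ or on the schedule.

**Proposition 1 (Curvature accumulates).** Assume A1–A3, and put $\bar\chi=B^2\|\phi''\|_\infty^2$. For every $k\ge2$,
$$v_k^L\ge c\,\big(A_L-(k-2)\bar\chi\big)_+^{k-1}.$$

*Proof.* Let $\hat\tau_k^\ell=\tau_k^\ell/\Pi_\ell$. Lemma 2 gives $\hat\tau_1^\ell\ge\tau_1^1$ and
$$\hat\tau_k^{\ell+1}\ge\hat\tau_k^\ell+\kappa^{-3}\tau_1^1\,\chi_{2,\ell}\,\hat\tau_{k-1}^\ell .$$
Iterating,
$$v_k^L\ge c\sum_{\ell_1<\dots<\ell_{k-1}<L}\chi_{2,\ell_1}\cdots\chi_{2,\ell_{k-1}}.$$
Multiplying the sum by $(k-1)!$ turns it into a sum over distinct ordered indices. Since each $\chi_{2,\ell}\le\bar\chi$, summing over those indices one at a time gives the bound. $\square$

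**Theorem 1 (Lower bounds for every schedule).** Fix $k\ge2$. There are $c>0$ and $L_0$ such that the following hold whenever $L\ge L_0$ and A1–A3 are satisfied.

1. In all cases, $v_k^L\ge c\,(\log L)^{k-1}$.
2. If $\phi(0)=0$ and $\phi''$ vanishes to finite order $\mu\ge0$ at the origin, then $v_k^L\ge c\,L^{(k-1)/(\mu+1)}$.
3. If $\phi(0)=0$ and every $\sigma_{b,\ell}\ge\sigma_{\min}>0$, then $v_k^L\ge c\,L^{k-1}$. Here $c$ and $L_0$ also depend on $\sigma_{\min}$.

*Proof.* By Proposition 1, it suffices to bound $A_L$ below. A3 gives $\chi_{1,\ell}\ge\kappa^{-2}$. Since $\phi'$ is bounded, $\sigma_{w,\ell}$ is bounded away from zero. Restricting the Gaussian integral to a compact interval on which $\phi''\not\equiv0$ gives
$$\chi_{2,\ell}\ge c\,s_\ell^{-1}e^{-C/q_\ell}.\tag{4}$$

Lemma 1(a) and Minkowski's inequality give
$$s_{\ell+1}\le\sqrt{\chi_{1,\ell}}\;s_\ell+B(1+|\phi(0)|).$$
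Thus $s_\ell/\sqrt{\Pi_\ell}$ increases by at most a constant per layer. Lemma 1(b) gives $\Pi_{\ell+1}/q_{\ell+1}\le\Pi_\ell/q_\ell+\kappa^3\chi_{2,\ell}$. Summing both estimates,
$$s_\ell\le C\ell,\qquad 1/q_\ell\le C(1+A_L)\qquad(\ell\le L).\tag{5}$$

For part 1, (4) and (5) give $\chi_{2,\ell}\ge c/\ell$ when $s_\ell\ge1$. When $s_\ell<1$, they give $\chi_{2,\ell}\ge ce^{-C_1A_L}$. If $A_L\ge(\log L)/(2C_1)$, we are done. Otherwise $\chi_{2,\ell}\ge c\min(\ell^{-1},L^{-1/2})$ for every $\ell<L$. Summing over $\sqrt L\le\ell<L$ again gives $A_L\ge c\log L$.

Now suppose $\phi(0)=0$. Lemma 1(a) gives
$$q_{\ell+1}\le\chi_{1,\ell}\,q_\ell+B^2-c\,s_\ell\mathbf 1_{s_\ell\ge1}.$$
So $q_\ell/\Pi_\ell$ increases by at most $\kappa B^2$ in one layer, and does not increase when $s_\ell\ge\max(1,B^2/c)$. Hence $q_\ell\le C$.

For part 2, $s^{-2\mu}\mathbb E[\phi''(sZ)^2]$ is positive and continuous, and has a positive limit as $s\to0$. Therefore $\chi_{2,\ell}\ge cq_\ell^\mu$. By (5), $A_L\ge c(L-1)(1+A_L)^{-\mu}$, which gives $A_L\ge cL^{1/(\mu+1)}$.

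For part 3, $q_\ell$ stays in a compact subset of $(0,\infty)$, so (4) gives $A_L\ge cL$. $\square$

Part 2 applies to GELU and SiLU with $\mu=0$, and to $\tanh$ and $\sin$ with $\mu=1$. The proof also shows what slow growth costs.

**Corollary 1 (Slow growth requires large preactivations).** Assume A1–A3 and $\sigma_{b,\ell}\ge\sigma_{\min}>0$. There is $c>0$, depending also on $\sigma_{\min}$, such that for $L\ge2$,
$$v_2^L\cdot\max_{\ell<L}s_\ell\ge cL.$$

*Proof.* Here $q_\ell$ is bounded below, so (4) gives $\chi_{2,\ell}\ge c/s_\ell$. Apply Proposition 1 with $k=2$. $\square$

With a constant positive bias variance, a logarithmic example must therefore have $\phi(0)\ne0$, and preactivations whose size grows almost linearly with depth.

### 4.3 An activation that is critical at every scale

In Sections 4.3–4.5, take $\phi=\psi=\operatorname{arsinh}(e^z)$, with $\sigma_{w,\ell}^2=2$ and $\sigma_{b,\ell}=\sigma_b>0$ for all $\ell\ge0$. The width may be finite. Note that $s_\ell\ge\sigma_b$ always.

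We have $\psi'(z)=(1+e^{-2z})^{-1/2}$ and $\psi''(z)=e^z(1+e^{2z})^{-3/2}$. Consequently,
$$\psi'(z)^2+\psi'(-z)^2=1,\qquad \int_{\mathbb R}\psi''^2=-\int_{\mathbb R}\psi'\psi'''=\frac14.\tag{6}$$
For $m\ge2$, $\psi^{(m)}$ is $O(e^{-2z})$ at $+\infty$ and $O(e^z)$ at $-\infty$.

A centered Gaussian jet is invariant under a global change of sign. The first identity in (6) therefore gives $\chi_{1,\ell}=1$, so A1–A3 hold with $\kappa=1$ at every input. It also gives $2\mathbb E_\ell[\psi'(h_{(0)})^2h_{(j)}h_{(k)}]=G^\ell_{jk}$. Thus
$$G^{\ell+1}_{jk}=G^\ell_{jk}+F^\ell_{jk}+M^\ell_{jk}\qquad(j,k\ge1),\tag{7}$$
where, by (1), $F^\ell_{jk}$ is a finite linear combination of terms
$$\mathbb E_\ell\big[(\psi^{(m)}\psi^{(m')})(h_{(0)})\,h_{(i_1)}\cdots h_{(i_N)}\big],\qquad N=m+m'\ge3,\quad i_1+\dots+i_N=j+k.\tag{8}$$
In particular $F_{11}^\ell=0$, and $v_1^{L,n}=2$ for all $L$ and $n$.

To evaluate (8), regress the jet on its first component:
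$$h_{(0)}=sZ,\qquad h_{(j)}=\beta_jZ+r_j,\qquad\beta_j=G_{0j}/s.$$
The Gaussian vector $r$ is independent of $Z$ and has covariance $R_{jk}=G_{jk}-\beta_j\beta_k$.

**Lemma 3 (Localization).** If $f(z)=O(e^{-|z|})$, then uniformly over covariances $G$ with $s\ge\sigma_b$,
$$\mathbb E\big[f(h_{(0)})h_{(i_1)}\cdots h_{(i_N)}\big]=\frac{\int f}{s\sqrt{2\pi}}\,\mathbb E[r_{i_1}\cdots r_{i_N}]+O\Big(s^{-2}\prod_{u=1}^N G_{i_ui_u}^{1/2}\Big).$$
The main term vanishes when $N$ is odd.

*Proof.* A change of variables gives $\mathbb Ef(sZ)=\int f/(s\sqrt{2\pi})+O(s^{-3})$, and $\mathbb E[f(sZ)Z^d]=O(s^{-d-1})$ for $d\ge1$. Expand the product and use $\beta_j^2\le G_{jj}$ and $R_{jj}\le G_{jj}$. $\square$

It remains to compute the variance map $S(s)^2=\sigma_b^2+2\mathbb E[\psi(sZ)^2]$. The function
$$\epsilon(z)=\psi(z)^2-(z+\log2)^2\mathbf 1_{z>0}$$
is nonnegative and $O(e^{-|z|})$. With $a=\sqrt{2/\pi}\,\log2$, we obtain
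$$S(s)^2=(s+a)^2+\sigma_b^2+(1-2/\pi)\log^22+2\mathbb E\,\epsilon(sZ).$$
The last term is bounded. Differentiating the Gaussian density shows that its derivative is $O(s^{-2})$. Hence, for $s\ge\sigma_b$,
$$s+a\le S(s)\le s+a+C/s,\qquad S'(s)=1+O(s^{-2}).\tag{9}$$

### 4.4 Control at finite width

Put $\Lambda=\Lambda_\ell=1+\log\ell$. We use two pieces of notation.

- $X_\ell=O_*(u_\ell)$ means that, for each finite $p$, $\|X_\ell\|_p\le C_pu_\ell$ whenever $1\le\ell\le n\le\infty$.
- $X_\ell=o_*(u_\ell)$ means that, in addition, $\|X_\ell\|_p/u_\ell\to0$ along every sequence with $\ell\to\infty$ and $\ell/n\to0$.

Constants may depend on $x$, $\sigma_b$ and the derivative orders. By Hölder's inequality, these estimates can be multiplied.

Burkholder's inequality [21] gives, for martingale differences $d_i$ and $p\ge2$,
$$\Big\|\sum_id_i\Big\|_p\le C_p\Big(\sum_i\|d_i\|_p^2\Big)^{1/2}.\tag{10}$$
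Applied conditionally to the neurons of one layer, it yields
$$\big(\mathbb E_\ell|M^\ell_{jk}|^p\big)^{1/p}\le C_p\,n^{-1/2}\big(\mathbb E_\ell|g_{(j)}g_{(k)}|^p\big)^{1/p}.\tag{11}$$

**Lemma 4 (The scale grows linearly).** We have $\ell/s_\ell=1/a+o_*(1)$. In particular, $1/s_\ell=O_*(1/\ell)$.

*Proof.* Write $s_{\ell+1}=S(s_\ell)\,\omega_\ell$, where $\omega_\ell=\sqrt{1+\eta_\ell}$ and $\eta_\ell=M^\ell_{00}/S(s_\ell)^2$. Then $\mathbb E_\ell\eta_\ell=0$, and (11) gives $\mathbb E_\ell|\eta_\ell|^p\le C_pn^{-p/2}$. We also have
$$|\omega_\ell-1|\le|\eta_\ell|,\qquad|\omega_\ell-1-\eta_\ell/2|\le\eta_\ell^2/2.\tag{12}$$

For even $p$, the binomial formula gives $\mathbb E_\ell\omega_\ell^p\le1+C/n$. Thus $\|s_{\ell+1}\|_p\le(1+C/n)(\|s_\ell\|_p+C)$, and $s_\ell=O_*(\ell)$.

For negative moments, let $\ell\ge2$. By (9),
$$s_\ell\ge a\sum_{j=1}^{\ell-1}\omega_j\cdots\omega_{\ell-1}.$$
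Taylor's formula gives $\omega_i^{-p}\mathbf 1_{\eta_i\ge-1/2}\le1-p\eta_i/2+C\eta_i^2$, and the right side has conditional mean at most $1+C/n$. Let $E$ be the event that $\eta_i\ge-1/2$ for all $i<\ell$. Jensen's inequality, applied to the average over $j$, gives
$$\mathbb E[s_\ell^{-p}\mathbf 1_E]\le\big(a(\ell-1)\big)^{-p}(1+C/n)^\ell\le C\ell^{-p}.$$
Markov's inequality with exponent $2p+2$ gives $\mathbb P(E^c)\le C\ell n^{-p-1}\le C\ell^{-p}$. Since $s_\ell\ge\sigma_b$, it follows that $1/s_\ell=O_*(1/\ell)$.

Now (9) and (12) give
$$s_{\ell+1}-s_\ell=a+\tfrac12S(s_\ell)\eta_\ell+O_*(1/\ell+\ell/n).$$
Summing, and using (10) on the middle term, we obtain $s_\ell=a\ell+O_*(\Lambda+\ell\sqrt{\ell/n})$. Divide by $as_\ell$. $\square$

**Lemma 5 (Upper bound).** For every $k\ge1$, $G^\ell_{kk}=O_*(\Lambda^{k-1})$.

*Proof.* We induct on $k$. Fix $p\ge2$ and let $\gamma_L=\max_{\ell\le L}\|G^\ell_{kk}\|_p$, which is finite.

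For $k\ge2$, a term (8) of $F^\ell_{kk}$ contains $h_{(k)}$ at most once. Every other factor $h_{(i)}$ contributes $O_*(\Lambda^{(i-1)/2})$ by induction. Lemmas 3 and 4 supply a further factor $O_*(\ell^{-2})$ if $N=3$, and $O_*(\ell^{-1})$ if $N\ge4$. Using $\|G_{kk}^{1/2}X\|_p\le\|G_{kk}\|_p^{1/2}\|X\|_{2p}$, we get
$$\|F^\ell_{kk}\|_p\le C\ell^{-1}\big(\Lambda^{k-2}+\Lambda^{(k-3)/2}\gamma_\ell^{1/2}\big).$$
For $k=1$, this term is zero. For every $k\ge1$, (1), (11) and the induction hypothesis give
$$\|M^\ell_{kk}\|_p\le Cn^{-1/2}\big(\gamma_\ell+\Lambda^{k-1}\big).$$

Sum (7) and apply (10). For $L\le n$,
$$\gamma_L\le C\Lambda_L^{k-1}+C\Lambda_L^{(k-1)/2}\gamma_L^{1/2}+C\Big(\frac1n\sum_{\ell<L}\gamma_\ell^2\Big)^{1/2}.$$
Absorbing the middle term and squaring gives $\gamma_L^2\le C\Lambda_L^{2k-2}+(C/n)\sum_{\ell<L}\gamma_\ell^2$. The discrete Grönwall inequality completes the induction. $\square$

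By (11), Lemma 5 implies that, for $j,k\ge1$,
$$M^\ell_{jk}=O_*\big(n^{-1/2}\Lambda^{(j+k)/2-1}\big),\qquad \zeta_j^\ell:=\frac{M^\ell_{0j}}{S(s_\ell)}=O_*\big(n^{-1/2}\Lambda^{(j-1)/2}\big).\tag{13}$$

**Lemma 6 (Regression coefficients).** At infinite width, $\beta_1^\ell$ converges to a limit $\beta^*$. At general width,
$$\beta_1^\ell=\beta^*+o_*(1),\qquad\beta_j^\ell=o_*\big(\Lambda^{(j-1)/2}\big)\quad(j\ge2).$$

*Proof.* Put $\bar\beta_j=2\mathbb E_\ell[\psi(h_{(0)})g_{(j)}]/S(s_\ell)$. Since $SS'=2\mathbb E[Z(\psi\psi')(sZ)]$, the term $\psi'h_{(j)}$ of $g_{(j)}$ contributes exactly $S'(s_\ell)\beta_j^\ell$. Lemma 3 applies to all other terms. By (9) and Lemmas 4 and 5,
$$\bar\beta_j=\beta_j^\ell+O_*(\ell^{-2}\Lambda^{j/2})=\beta_j^\ell+O_*(\ell^{-3/2}).$$

By definition, $\omega_\ell\beta_j^{\ell+1}=\bar\beta_j+\zeta_j^\ell$. Hence
$$\beta_j^{\ell+1}=(2-\omega_\ell)(\bar\beta_j+\zeta_j^\ell)+(\omega_\ell-1)^2\beta_j^{\ell+1}.$$
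Use (12), (13) and $|\beta_j|\le G_{jj}^{1/2}$ to obtain, for $\ell<n$,
$$\beta_j^{\ell+1}-\beta_j^\ell=\big(\zeta_j^\ell-\tfrac12\eta_\ell\bar\beta_j\big)+O_*\big(\ell^{-3/2}+n^{-1}\Lambda^{(j-1)/2}\big).$$
The first term is a martingale difference. By (10), for $m\le\ell\le n$,
$$\|\beta_j^\ell-\beta_j^m\|_p\le C\big(m^{-1/2}+\Lambda_\ell^{(j-1)/2}\sqrt{\ell/n}\big).\tag{14}$$

For $j\ge2$, take $m=1$. For $j=1$ and $n=\infty$, (14) shows that $\beta_1^\ell$ is Cauchy. For general $n$, recall that $\beta_1^m$ converges in $L^p$ to its infinite-width value when $m$ is fixed. Along any sequence with $\ell\to\infty$ and $\ell/n\to0$, (14) therefore gives $\limsup\|\beta_1^\ell-\beta^*\|_p\le Cm^{-1/2}$. Let $m\to\infty$. $\square$

### 4.5 Logarithmic growth at criticality

Define $T=2-(\beta^*)^2=\lim_\ell\tau_1^\ell$. By Lemma 2,
$$\frac{2\sigma_b^2}{2x^2+\sigma_b^2}\le T\le2.$$
In particular, $T>0$ at every input, and $T=2$ at $x=0$.

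**Theorem 2 (The logarithmic rate is attained).** Let $\phi(z)=\operatorname{arsinh}(e^z)$, with $\sigma_{w,\ell}^2=2$ and $\sigma_{b,\ell}=\sigma_b>0$ in every layer. Then $v_1^{L,n}=2$ for all $L$ and $n$. For every fixed $x$ and $k\ge2$,
$$v_k^{L,n}=(1+o(1))\,\frac{(2k)!}{2}\,T^k\left(\frac{\log_2L}{16}\right)^{k-1}\qquad(L\to\infty),$$
uniformly over all widths $L\le n\le\infty$.

*Proof.* We begin with a summation rule. If $\alpha\ge0$ and $X_\ell=o_*(\Lambda^\alpha)$, then
$$\sum_{\ell<L}\frac{\|X_\ell\|_p}{\ell}=o\big(\Lambda_L^{\alpha+1}\big)\quad\text{uniformly in }n\ge L.\tag{15}$$
Indeed, on the range $1/\varepsilon\le\ell\le\varepsilon L$, the ratio $\|X_\ell\|_p/\Lambda^\alpha$ is uniformly small when $\varepsilon$ is small. The remaining layers contribute $O(\Lambda_L^\alpha\log(1/\varepsilon))$.

Put $\theta=1/(16\log2)$. For $j,k\ge1$, let $\nu=(j+k)/2$, and define
$$\rho_{jk}=\tfrac12(-1)^{\nu+k}(2\nu)!\,T^\nu$$
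if $\nu$ is an integer, and $\rho_{jk}=0$ otherwise. We prove by induction on $j+k$ that
$$R^\ell_{jk}=\rho_{jk}(\theta\log\ell)^{\nu-1}+o_*(\Lambda^{\nu-1}).\tag{16}$$

By (7), (10) and (13),
$$G^\ell_{jk}=G^1_{jk}+\sum_{i<\ell}F^i_{jk}+o_*(\Lambda^{\nu-1}).\tag{17}$$
For $\nu=1$, this reads $G^\ell_{11}=2+o_*(1)$, and Lemma 6 gives (16). For $\nu>1$, Lemma 6 gives $R_{jk}^\ell-G_{jk}^\ell=o_*(\Lambda^{\nu-1})$, so it remains to evaluate the sum in (17). When $\nu=3/2$, only $N=3$ occurs in (8). Then $F^\ell_{jk}=O_*(\ell^{-2})$, which proves (16) in this case.

Let $\nu\ge2$. The errors in Lemma 3 contribute $O_*(\ell^{-2}\Lambda^\nu)$ to $F^\ell_{jk}$. Its main terms vanish for odd $N$, and contribute $O_*(\ell^{-1}\Lambda^{\nu-3})$ for $N\ge6$. Only $N=4$ remains.

Write $r(t)=\sum_{i\ge1}r_it^i/i!$ and $D(t,t')=\mathbb E_\ell[(r(t)-r(t'))^2]$, as formal series. By (1) and (6), the main terms with $N=4$ add up to
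$$\frac1{2s_\ell\sqrt{2\pi}}\,\partial_t^j\partial_{t'}^k\,\mathbb E_\ell\left[\frac{r(t)^2r(t')^2}4-\frac{r(t)^3r(t')+r(t)r(t')^3}6\right],$$
with derivatives taken at $t=t'=0$. The bracket differs from $(r(t)-r(t'))^4/24$ by terms that involve only one variable, and the mixed derivative removes these. The Gaussian fourth moment is $3D^2$, so
$$F^\ell_{jk}=\frac{\partial_t^j\partial_{t'}^k[D^2](0,0)}{16\sqrt{2\pi}\,s_\ell}+\ell^{-1}o_*(\Lambda^{\nu-2}).\tag{18}$$

The series $D$ starts in degree two. Thus (18) involves only its homogeneous parts of degree at most $2\nu-2$, to which the induction hypothesis applies.

For an integer $d\ge1$, put $c_d=T^d(-\theta\log\ell)^{d-1}$. Under (16), the leading term in degree $2d$ of $\mathbb E_\ell[r(t)r(t')]$ is
$$\tfrac12c_d\big[t^{2d}+t'^{2d}-(t-t')^{2d}\big].$$
The leading term of $D$ in that degree is therefore $c_d(t-t')^{2d}$. Odd degrees have leading term zero, and the error in any degree $e$ is $o_*(\Lambda^{e/2-1})$.

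It follows that, up to $o_*(\Lambda^{\nu-2})$, the part of $D^2$ of degree $2\nu$ is zero if $\nu$ is not an integer, and otherwise equals
$$(\nu-1)\,T^\nu(-\theta\log\ell)^{\nu-2}(t-t')^{2\nu}.$$
Since $16\sqrt{2\pi}\,a=2/\theta$, Lemma 4 and (18) give
$$F^\ell_{jk}=\frac1\ell\Big[(\nu-1)\rho_{jk}\,\theta^{\nu-1}(\log\ell)^{\nu-2}+o_*(\Lambda^{\nu-2})\Big].\tag{19}$$
Summing with (15) proves (16).

Finally, the martingale in (7) has mean zero, so $v_k^{L,n}=G^1_{kk}+\sum_{\ell<L}\mathbb EF^\ell_{kk}$ exactly. Equations (15) and (19) give $v_k^{L,n}=(1+o(1))\rho_{kk}(\theta\log L)^{k-1}$, uniformly in $n\ge L$. $\square$

### 4.6 The best schedule for tanh

For $\tanh$, Theorem 1 leaves room to halve the exponent, provided the bias variances are not bounded away from zero. This improvement is attained.

**Proposition 2 (Optimal rate for tanh).** Let $\phi=\tanh$, and fix $x$ and the first layer. At infinite width, choose recursively
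$$\sigma_{b,\ell}=0,\qquad\sigma_{w,\ell}^2=1/\mathbb E\big[\phi'(s_\ell Z)^2\big]\qquad(\ell\ge1).$$
This schedule is bounded and has $\Pi_L=1$ at $x$. For every $k\ge2$, it gives $v_k^L=\Theta(L^{(k-1)/2})$.

*Proof.* We have $q_{\ell+1}=\mathbb E[\phi(s_\ell Z)^2]/\mathbb E[\phi'(s_\ell Z)^2]$. By Lemma 1(a), this continuous map strictly decreases every positive variance. Hence $q_\ell\to0$, and the schedule is bounded. Taylor expansion gives
$$q_{\ell+1}=\frac{q_\ell-2q_\ell^2+\frac{17}3q_\ell^3+O(q_\ell^4)}{1-2q_\ell+7q_\ell^2+O(q_\ell^3)}=q_\ell-\tfrac43q_\ell^3+O(q_\ell^4).$$
Thus $q_\ell^{-2}\sim8\ell/3$, and $\chi_{2,\ell}=O(\ell^{-1/2})$. Theorem 1 gives the lower bound on $v_k^L$.

For the upper bound, introduce the formal series
$$\Delta_\ell(t,t')=\sum_{j+k\ge1}G^\ell_{jk}\frac{t^jt'^k}{j!\,k!},\qquad Q_\ell(t)=\Delta_\ell(t,t).$$
Price's theorem [22] states that the derivative of a centered Gaussian expectation $\mathbb Ef$, in a covariance direction $\Gamma$, is $\frac12\sum_{u,v}\Gamma_{uv}\mathbb E[\partial_u\partial_vf]$. Apply it repeatedly to $f(z,z')=\phi(z)\phi(z')$, where the Gaussian pair consists of the values at $t$ and $t'$ of an arbitrarily long Taylor polynomial of the jet. Taylor's formula gives
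$$\Delta_{\ell+1}=\sum_{i+j+m\ge1}\frac{\sigma_{w,\ell}^2\,\mathbb E\big[(\phi^{(2i+m)}\phi^{(2j+m)})(s_\ell Z)\big]}{2^{i+j}\,i!\,j!\,m!}\;Q_\ell(t)^i\,Q_\ell(t')^j\,\Delta_\ell^m.\tag{20}$$
Each scalar coefficient in (20) is bounded in $\ell$.

Setting $t'=t$ expresses $Q_{\ell+1}$ as $\lambda_\ell Q_\ell$ plus higher powers of $Q_\ell$, where
$$\lambda_\ell=\sigma_{w,\ell}^2\,\mathbb E\big[(\phi\phi')'(s_\ell Z)\big]=1-2q_\ell+O(q_\ell^2).$$
Gaussian integration by parts shows that $\lambda_\ell>0$. Put $P_\ell=\prod_{j<\ell}\lambda_j=O(e^{-c\sqrt\ell})$. Every coefficient of $Q_\ell$ is $O(P_\ell)$, by induction on its degree. Indeed, the higher powers contribute $O(P_\ell^2)$, which is summable after division by $P_{\ell+1}$. The linear coefficients of $\Delta_\ell$ are half that of $Q_\ell$, so they obey the same bound.

We claim that the coefficients of $\Delta_\ell$ of total degree $d\ge2$ are $O(\ell^{(d-2)/4})$, and induct on $d$. In (20), the term $(i,j,m)=(0,0,1)$ is $\Delta_\ell$ itself. Any other contribution that contains $Q_\ell$ or a linear coefficient is $O(\ell^CP_\ell)$, and hence summable.

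Each remaining contribution is a multiple of $\chi_{m,\ell}$ times $m\ge2$ coefficients of degree at least two. It occurs only when $d\ge4$. Since $\chi_{2,\ell}=O(\ell^{-1/2})$ and the other susceptibilities are bounded, its size is
$$O\big(\chi_{m,\ell}\,\ell^{(d-2m)/4}\big)=O\big(\ell^{(d-6)/4}\big).$$
Summing over $\ell$ proves the claim. Take $d=2k$. $\square$

When the variance is independent of the input, $Q_\ell=0$ and (20) becomes $\Delta_{\ell+1}=\sum_m\chi_{m,\ell}\Delta_\ell^m/m!$. This classical expansion of the covariance map gives the all-orders closure conjectured in [2].

### 4.7 Unbounded biases

The bound on the biases in A2 cannot be dropped from Theorem 1.

**Proposition 3.** Take $\phi=\psi$ and $\sigma_{w,\ell}^2=2$. Suppose that
$$\sum_{\ell\ge1}\Big(\sum_{j<\ell}\sigma_{b,j}^2\Big)^{-1/2}<\infty,$$
as holds for $\sigma_{b,\ell}^2=(\ell+1)^{1+\varepsilon}$ with $\varepsilon>0$. Then $\Pi_L=1$, and every $v_k^L$, $k\ge1$, converges to a finite positive limit.

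*Proof.* Equations (6)–(8) do not depend on the biases. Since $\psi(z)\ge\max(z,0)$, we have $q_{\ell+1}\ge q_\ell+\sigma_{b,\ell}^2$, and therefore $\sum_\ell1/s_\ell<\infty$.

If the variances of orders $1,\dots,k-1$ are bounded, Lemma 3 gives $|v_k^{\ell+1}-v_k^\ell|\le Cs_\ell^{-1}(1+v_k^\ell)$. So $v_k^\ell$ is bounded and converges, and induction covers all $k$. By Lemma 2, $\tau_k^\ell$ is nondecreasing in $\ell$ and positive for $\ell\ge k$. The limit is therefore positive. $\square$

## 5. Discussion

Theorem 1 extends the dichotomy of [2] for smooth activations. Unbounded growth of the second derivative follows from a stable Jacobian and bounded initialization variances, without any fixed point. Theorem 2 shows that the polynomial rate is not forced by these conditions. Its example uses no skip connections, no normalization and no parameter that depends on depth.

The cost is a preactivation scale proportional to $L$. When the bias variances are bounded below, Corollary 1 shows that this cost is necessary up to a logarithm. The large component is an offset shared by all inputs: since $v_1^{L,n}=2$ everywhere,
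$$\mathbb E\big[(h_i^L(x)-h_i^L(x'))^2\big]\le2(x-x')^2.$$
At the output, subtracting the value at a reference input removes the offset and changes no input derivative. The offset remains in the hidden layers, and we have not analyzed its effect on parameter gradients.

The lower bounds are proved at infinite width. Since finite-width variances converge at each fixed depth, they exclude any better rate that holds uniformly over $n\ge L$. Networks much deeper than they are wide are not covered.

## 6. Conclusions

For wide plain Gaussian networks with a fixed smooth nonaffine activation of bounded derivatives, bounded layer variances and a stable Jacobian, the smallest possible growth of the $k$th input-derivative variance is $(\log L)^{k-1}$. One explicit activation attains this rate at every order, already when the width equals the depth. For $\tanh$, the optimal rate is $L^{(k-1)/2}$. Whether the slower growth improves training on derivative-dependent losses remains open.
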